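\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\qed}{\fbox{}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Non-Adaptive Group Testing with Monotone Tests:\\
The Critical Pool Size at Constant Prevalence Is $(\log n)^{1/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how sparse a pooling graph can be if noiseless, non-adaptive tests are to recover the status of all $n$ objects exactly. Each test may be any monotone Boolean function of its pool. The tests need not be symmetric or identical, and the graph need not be regular. For i.i.d.\ Bernoulli objects with a fixed probability $p\in(0,1)$, a converse theorem shows that pools of size $o(\sqrt{\log n})$ require $(1-o(1))n$ tests. A direct theorem shows that pools of size $(\log n)^{1/2+o(1)}$ allow any rate above the entropy $h(p)$, with vanishing error probability. Symmetric monotone tests, in contrast, need pools of size $\Omega(\log n)$ to save any constant fraction of the tests. The same method gives a square-root law for zero-error identification of at most $k$ defectives with pools of size $r$. For $\sqrt k\le r\le\exp((\log k)^{O(1)})$ and large $n$, the optimal number of monotone tests is $nk^{1/2+o(1)}/r$, whereas symmetric monotone tests need order $n\min\{1,k/r\}$. The constructions are probabilistic, and the complexity of estimation is not considered.
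\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman \cite{Dorfman}, who observed that testing mixed blood samples can be cheaper than testing every person. In a \emph{non-adaptive} scheme, all pools are fixed in advance and can be described by a bipartite \emph{pooling graph}. Since only a limited number of samples can be mixed, it is desirable that every pool be small.

Wadayama \cite{Wadayama} studied this problem for $n$ objects that are defective independently with a constant probability $p$, on regular pooling graphs with constant degrees. He treated OR tests and a \emph{sparse observation system} with a general symmetric test function. He proved a converse based on Fano's inequality and stated a direct part that nearly matches it for well-chosen degrees. The direct part for OR tests was later retracted \cite{Comments}. Aldridge \cite{Aldridge} proved that fewer than $n$ OR tests cannot give vanishing error probability. Bay, Price and Scarlett \cite{Bay}, building on \cite{CojaOghlan}, proved that the error probability tends to one with $(1-\epsilon)n$ OR tests.

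What remains of the program of \cite{Wadayama} therefore depends on the test function. With parity tests, pools of constant size achieve any rate above the binary entropy $h(p)$; this is the source coding form of LDPC codes \cite{Gallager}. Other test functions on small pools were studied by Montanari and Mossel \cite{Montanari} and by Mazumdar and Pal \cite{Mazumdar}. A parity test, however, lacks a basic property of a group test: an additional defective should never turn a positive result into a negative one. Tests with this property are called \emph{monotone}.

Two kinds of results on monotone tests are closest to ours. The first concerns tests that depend only on the number of defectives in the pool. Examples are the generalized model of Cheng, Jaggi and Zhou \cite{Cheng} and the recent analyses of threshold tests by van der Hofstad, M\"uller and Riddlesden \cite{Hofstad} and by Tran, McMorrow and Scarlett \cite{Tran}. For OR tests on pools of size at most $r$, Inan, Kairouz and \"Ozg\"ur \cite{Inan} showed that a $k$-disjunct design has at least $n\min\{1,(k+1)/r\}$ tests. The second kind concerns arbitrary monotone functions with no limit on the pool size. These are the \emph{monotone encodings} of Moran, Naor and Segev \cite{Moran}. Alon and Hod \cite{Alon} proved that $\Theta(k\log(n/k))$ such tests are necessary and sufficient to identify at most $k$ defectives.

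The aim of this work is to find how far the sparse pooling of \cite{Wadayama} can be taken with \emph{any} monotone tests. We allow irregular graphs and a different, possibly asymmetric, binary test function for each pool. All tests are noiseless. The results are as follows.
\begin{itemize}
\item Fix $p,\epsilon\in(0,1)$. With $(1-\epsilon)n$ monotone tests on pools of size at most $c\sqrt{\ln n}$, where $c=c(p,\epsilon)>0$, the error probability tends to one. For symmetric monotone tests, this holds up to pool size $c\ln n$ (Theorem \ref{th-conv}).
\item With $(h(p)+\epsilon)n$ monotone tests on pools of size $\sqrt{\ln n}\,\exp(O((\ln\ln\ln n)^2))$, the error probability can tend to zero (Theorem \ref{th-direct}).
\item For $\sqrt k\le r\le \exp((\ln k)^{O(1)})$ and large $n$, zero-error identification of at most $k$ defectives with pools of size $r$ takes $nk^{1/2+o(1)}/r$ monotone tests (Theorems \ref{th-convzero} and \ref{th-directzero}).
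\end{itemize}
Thus, for pools of size $(\ln n)^a$, the optimal number of tests per object drops from $1$ to $h(p)$ at $a=1/2$. To our knowledge, neither this critical exponent nor the square-root dependence on $k$ was known.

The converse theorems are short. The main contribution is the construction showing that they are tight in the exponent. It is a recursion in which a test uses the pattern of defectives in its own pool to recognize the few objects that the other tests may have missed.

Section \ref{prelim} defines the model. Section \ref{converse} proves the lower bounds, and Section \ref{direct} gives the construction. Section \ref{general} treats tests with more than two outcomes.

\section{Preliminaries}
\label{prelim}

\subsection{Monotone systems}

We write $[1,n]$ for $\{1,\ldots,n\}$, $\wt(x)$ for the Hamming weight, $e_i$ for the $i$-th unit vector, and $\mathbb I[\cdot]$ for the indicator function. Binary vectors are ordered coordinatewise. The entropy $h(p)$ is measured in bits.

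\begin{definition}[Monotone system]
A \emph{monotone system} with $n$ objects and $m$ tests is a map $F=(f_1,\ldots,f_m):\{0,1\}^n\to\{0,1\}^m$ in which each $f_j$ is non-decreasing and depends only on the coordinates in a set $M(j)\subset[1,n]$, called its \emph{pool}. The system has \emph{pool size} $r$ if $|M(j)|\le r$ for all $j$. It is a \emph{threshold system} if
\[
f_j(x)=\mathbb I\Big[\sum_{i\in M(j)}x_i\ge\theta_j\Big]
\]
for some integers $\theta_1,\ldots,\theta_m$. \hfill\qed
\end{definition}

Threshold systems are exactly the monotone systems whose tests are symmetric functions of their pools, with each object entering a pool at most once. The \emph{degree} of an object is the number of tests whose pools contain it. We say that $F$ \emph{separates} $x$ and $x'$ if $F(x)\ne F(x')$.

Object $i$ is \emph{hidden} at $x$ if $F(x)=F(x\oplus e_i)$. This extends the notion of a totally disguised item \cite{Aldridge}. Let $\Gamma(i)$ be the set of objects other than $i$ that share a pool with $i$. Whether $i$ is hidden at $x$ depends only on the coordinates of $x$ in $\Gamma(i)$.

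\subsection{Problem settings}

In the \emph{Bernoulli setting}, $X=(X_1,\ldots,X_n)$ is i.i.d.\ with $\Pr(X_i=1)=p$, where $p\in(0,1)$ is fixed. An estimator $\Phi$ has error probability
\[
P_e\defeq\Pr(\Phi(F(X))\ne X).
\]
In the \emph{zero-error setting}, an integer $k\ge1$ is given. The system is \emph{$k$-identifying} if it separates any two distinct vectors of weight at most $k$.

We use the following Chernoff bounds. If $Z$ is a sum of independent indicators with mean $\nu$, and $a\ge\nu$, then
\begin{equation}\label{chernoff}
\Pr(Z>2\nu)\le e^{-\nu/3},\qquad \Pr(Z<\nu/2)\le e^{-\nu/8},\qquad \Pr(Z\ge a)\le(e\nu/a)^a .
\end{equation}

\section{Converse Part Analysis}
\label{converse}

Both lower bounds start from an elementary fact about chains.

\begin{lemma}\label{chain}
Consider a monotone system with $m$ tests and a set $S\subset[1,n]$. Fix the coordinates outside $S$ arbitrarily. Then there are at least $|S|-m$ objects in $S$, each of which is hidden at some vector with these fixed coordinates.
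\end{lemma}
(Proof) Start with zeros on $S$ and change them to ones, one at a time. Each test changes its value at most once. Hence $F$ is unchanged in at least $|S|-m$ steps. \hfill\qed

In a threshold system, $i$ is hidden at $x$ if and only if
\begin{equation}\label{poly}
g_i(x)\defeq\prod_{j:\,i\in M(j)}\Big(\sum_{i'\in M(j)\setminus\{i\}}x_{i'}-\theta_j+1\Big)\ne0 .
\end{equation}
On binary vectors, $g_i$ agrees with a multilinear polynomial whose degree is at most the degree of $i$.

\subsection{Lower bound for the Bernoulli setting}

The step from one hidden object to many independently hidden objects in the next proof follows the method used for OR tests in \cite{CojaOghlan}, \cite{Bay}.

\begin{theorem}[Lower bound on error probability: Bernoulli setting]\label{th-conv}
Let $0<\epsilon<1$ and $r\ge1$. Put $\mu\defeq\min\{p,1-p\}$, $\Delta\defeq2r/\epsilon$ and $D\defeq2r^2/\epsilon$. For any monotone system with pool size $r$ and $m\le(1-\epsilon)n$ tests, and any estimator,
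\begin{equation}\label{strong}
P_e\ge1-\exp\Big(-\frac{\epsilon n\,\mu^{D}}{2D^2}\Big).
\end{equation}
For a threshold system, (\ref{strong}) also holds with $\mu^{\Delta+1}$ in place of $\mu^D$.
\end{theorem}
(Proof) Let $S$ be the set of objects of degree at most $\Delta$. The degrees sum to at most $nr$, so $|S|\ge(1-\epsilon/2)n$. We condition on an arbitrary value of $X$ outside $S$. By Lemma \ref{chain}, at least $\epsilon n/2$ objects of $S$ are hidden with positive conditional probability.

For $i\in S$, let $\Gamma^+(i)\defeq\{i\}\cup(\Gamma(i)\cap S)$. This set has at most $1+\Delta(r-1)\le D$ elements. The relation $i'\in\Gamma^+(i)$ is symmetric on $S$, so each of these sets meets at most $D^2$ of them. A greedy choice gives a set $W\subset S$ with $|W|\ge\epsilon n/(2D^2)$ such that every $i\in W$ is hidden with positive probability and the sets $\Gamma^+(i)$, $i\in W$, are disjoint.

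Let $A_i$ be the event that $i\in W$ is hidden at $X$. It depends only on the coordinates in $\Gamma^+(i)\setminus\{i\}$. Hence these events are independent, they are determined by the coordinates outside $W$, and $\Pr(A_i)\ge\mu^{D-1}$.

No pool contains two objects of $W$. Therefore the hidden objects of $W$ can be changed in any way without changing $F(X)$. If there are $Z$ of them, then, given all other coordinates, the estimator is correct with probability at most $(1-\mu)^Z$. It follows that the conditional probability of correct estimation is at most
\[
{\sf E}[(1-\mu)^Z]=\prod_{i\in W}(1-\mu\Pr(A_i))\le\exp(-|W|\mu^D).
\]
Averaging over $X$ outside $S$ proves (\ref{strong}).

For a threshold system, we use the usual Schwartz--Zippel argument. After the coordinates outside $S$ are substituted, $g_i$ $(i\in W)$ is a nonzero multilinear polynomial of degree at most $\Delta$. Choose one of its monomials of highest degree. For any values of the variables outside this monomial, the polynomial remains nonzero. Some assignment of the at most $\Delta$ remaining variables thus satisfies (\ref{poly}). This gives $\Pr(A_i)\ge\mu^\Delta$. \hfill\qed

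For fixed $p$ and $\epsilon$, Theorem \ref{th-conv} gives $P_e\to1$ whenever
\begin{equation}\label{range}
r^2\le\frac{\epsilon\ln n}{3\ln(1/\mu)}\quad\mbox{(monotone systems)},\qquad
r\le\frac{\epsilon\ln n}{3\ln(1/\mu)}\quad\mbox{(threshold systems)}.
\end{equation}
Indeed, $\mu^D\ge n^{-2/3}$ in the first case, and $\mu^\Delta\ge n^{-2/3}$ in the second.

\subsection{Lower bound for the zero-error setting}

\begin{theorem}[Lower bound on number of tests: zero-error setting]\label{th-convzero}
A $k$-identifying monotone system with pool size $r$ satisfies
\[
m\ge\frac n2\min\Big\{1,\frac{\sqrt k}{r}\Big\}.
\]
If it is a threshold system, then $m\ge(n/2)\min\{1,k/r\}$.
\end{theorem}
(Proof) Clearly $m\ge1$, and we may assume $m<n/2$. Note that if $i$ is hidden at $x$ and $x_i=0$, then $\wt(x)\ge k$.

For a uniformly random set $S$ of $2m$ objects, the expectation of $\sum_{i\in S}|\Gamma(i)\cap S|$ is at most $mr^2(2m/n)^2$. Fix a set $S$ for which the sum is at most this value, and set the coordinates outside $S$ to zero. By Lemma \ref{chain}, at least $m$ objects of $S$ can be hidden. One of them, say $i$, has $|\Gamma(i)\cap S|\le(2mr/n)^2$. It stays hidden when all coordinates outside $\Gamma(i)$ are set to zero. Hence $k\le(2mr/n)^2$.

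For a threshold system, let $S$ be the set of objects of degree at most $2mr/n$. Since $|S|\ge n/2>m$, some $i\in S$ can be hidden. Its multilinear polynomial $g_i$ is nonzero, and it does not vanish at the indicator vector of one of its monomials of lowest degree. Hence $k\le2mr/n$. \hfill\qed

\section{Direct Part Analysis}
\label{direct}

We first construct systems in which no object is hidden at a sparse vector. We then use them as components of systems that identify the input.

\begin{definition}[Detector]
An \emph{$(N,k,r)$-detector} is a monotone system with $N$ objects and pool size $r$ that separates $x$ and $x+e_i$ whenever $x_i=0$ and $\wt(x)<k$. If it has $m$ tests, its \emph{load} is $mr/N$. \hfill\qed
\end{definition}

By monotonicity, a detector separates any two distinct comparable vectors, provided that one of them has weight less than $k$. The simplest detector has $r$ objects and the tests $\mathbb I[\wt(x)\ge j]$, $j\in[1,t]$. It is an $(r,t,r)$-detector of load $t$, and we call it the \emph{basic detector}. Our goal is to raise $k$ from $t$ to nearly $t^2$ while keeping the load near $t$.

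The idea of one step is as follows. We partition a larger set of objects into $K$ \emph{blocks} in several ways, and put a known detector on every block. An object can then be hidden only if all of its blocks contain many defectives. A random pool contains a sample of every block, so a test on this pool can estimate which blocks are overloaded. Unless the pool itself contains many defectives, only $O(K)$ objects lie in many blocks that appear overloaded. It therefore suffices to count the defectives among these objects, which takes only $O(K)$ tests per pool.

\subsection{Pooling graph ensemble}

The next lemma collects the required properties of random partitions. Properties (c) and (d) are sampling properties of a standard kind; see \cite{Zuckerman}. Blocks and pools are labeled, and equal sets with different labels are counted separately.

\begin{lemma}\label{ensemble}
There is an absolute constant $r_0$ with the following property. Let $r\ge r_0$, $K$, $Q$ and $k$ be positive integers with $K\le Q\le2r$ and $k\ge128Q$. Put $\Lambda\defeq\lceil1000\ln r\rceil$, and let $V$ be a set with $|V|=Qr/2$. Then there are $\Lambda$ partitions of $V$, each into $K$ blocks, and $\Lambda Q$ partitions of $V$, each into $Q$ pools, such that:
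\begin{enumerate}
\item[(a)] Every block has at most $2|V|/K$ objects, and every pool has at most $r$ objects.
\item[(b)] Any two distinct objects lie together in at most $2\Lambda$ pools.
\item[(c)] Let $i\in V$ and $A\subset V\setminus\{i\}$ with $|A|\ge k$. Among the $\Lambda Q$ pools $B$ containing $i$, fewer than $\Lambda Q/8$ satisfy $|A\cap B|<k/(2Q)$.
\item[(d)] For every family $\mathcal H$ of at most $\Lambda K/32$ blocks, fewer than $2K$ objects lie in $\Lambda/2$ or more blocks of $\mathcal H$.
\end{enumerate}
\end{lemma}
(Proof) In every partition, assign each object to a uniformly random part, independently of all other choices. We use (\ref{chernoff}) and $|V|\le r^2$.

(a) A block has expected size $|V|/K\ge r/2$, and a pool has expected size $r/2$. There are at most $8\Lambda r^2$ blocks and pools. Thus (a) fails with probability at most $8\Lambda r^2e^{-r/6}$.

(b) The expected number of pools containing a given pair is $\Lambda$. Thus (b) fails with probability at most $r^4e^{-\Lambda/3}$.

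(c) It suffices to treat $|A|=k$. For fixed $i$ and $A$, the $\Lambda Q$ numbers $|A\cap B|$ are independent binomial variables with mean $k/Q$. Each is below $k/(2Q)$ with probability at most $e^{-k/(8Q)}$. The probability that at least $\Lambda Q/8$ of them are below this value is at most
\[
2^{\Lambda Q}e^{-\Lambda k/64}\le e^{-\Lambda k/128}\le r^{-7k}.
\]
There are at most $r^{2(k+1)}\le r^{4k}$ pairs $(i,A)$, so (c) fails with probability at most $r^{-3k}$.

(d) Fix $\mathcal H$. The number of blocks of $\mathcal H$ containing a given object is a sum of $\Lambda$ independent indicators, with total mean at most $\Lambda/32$. It reaches $\Lambda/2$ with probability at most $(e/16)^{\Lambda/2}\le2^{-\Lambda}$. These events are independent for different objects. A union bound over $\mathcal H$ and over sets of $2K$ objects shows that (d) fails with probability at most
\[
2^{\Lambda K}r^{4K}2^{-2\Lambda K}=(r^42^{-\Lambda})^K .
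\]

The sum of the four failure probabilities is less than one for large $r$. \hfill\qed

\subsection{Recursive construction of detectors}

\begin{lemma}[Amplification]\label{amplify}
Let $r\ge r_0$ and $\Lambda=\lceil1000\ln r\rceil$. Let $N$ be a positive multiple of $r$, let $K$ be a positive multiple of $256$, and put $Q\defeq KN/r$. Assume that $Q\le2r$ and $k\ge128Q$. If there is an $(N,k,r)$-detector of load $\lambda$, then there is a $(KN/2,\,Kk/256,\,r)$-detector of load at most
\[
2\Lambda\lambda+4\Lambda QK .
\]
\end{lemma}
(Proof) Put $k'\defeq Kk/256$. Apply Lemma \ref{ensemble} to a set $V$ of $KN/2=Qr/2$ objects. The new system has two kinds of tests.

First, place a copy of the given detector on every block. A block has at most $N$ objects by (a), and unused inputs are set to zero.

Second, consider a pool $B$ and an input $x$. A block $A$ is \emph{marked in $B$} if $x$ has at least $k/(2Q)$ ones in $A\cap B$. An object of $B$ is \emph{flagged in $B$} if at least $\Lambda/2$ of the $\Lambda$ blocks containing it are marked in $B$. Define
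\[
c_B(x)\defeq|\{i\in B\mid x_i=1\mbox{ and $i$ is flagged in $B$}\}| .
\]
This number depends only on the coordinates in $B$. Increasing $x$ cannot remove a mark or a flag, so $c_B$ is non-decreasing. For every pool $B$, we include the monotone tests
\begin{equation}\label{counter}
\mathbb I[c_B(x)\ge j],\qquad j\in[1,2K].
\end{equation}

All tests have pool size $r$. Their number is $\Lambda K\cdot\lambda N/r+\Lambda Q^2\cdot2K$. Multiplying by $r/|V|=2/Q$ gives the stated load.

Now let $x_i=0$ and $\wt(x)<k'$. If some block containing $i$ has fewer than $k$ ones, its detector separates $x$ and $x+e_i$. Assume therefore that each of the $\Lambda$ blocks containing $i$ has at least $k$ ones. We look for a suitable pool among the $\Lambda Q$ pools containing $i$.

Apply (c) to the set of ones in each block containing $i$. Each such block is unmarked in fewer than $\Lambda Q/8$ of these pools, which gives fewer than $\Lambda^2Q/8$ unmarked block--pool pairs. A pool in which $i$ is not flagged accounts for more than $\Lambda/2$ such pairs. Hence $i$ fails to be flagged in fewer than $\Lambda Q/4$ of its pools.

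By (b), the weights of $x$ on the pools containing $i$ sum to less than $2\Lambda k'$. Hence fewer than $\Lambda Q/2$ of these pools have more than $4k'/Q$ ones.

Consequently, there is a pool $B$ in which $i$ is flagged and which has at most $4k'/Q$ ones. The blocks of one partition are disjoint, so at most
\[
\frac{4k'/Q}{k/(2Q)}=\frac K{32}
\]
of them are marked in $B$. In total, at most $\Lambda K/32$ blocks are marked in $B$. By (d), fewer than $2K$ objects are flagged in $B$, and so $c_B(x)<2K$. Since $i$ is flagged and $x_i=0$, we also have $c_B(x+e_i)\ge c_B(x)+1$. The test (\ref{counter}) with $j=c_B(x)+1$ separates $x$ and $x+e_i$. \hfill\qed

We iterate Lemma \ref{amplify}, choosing $K$ at each step so that $QK\le t$. The successive values of $K$ are about $t^{1/2},t^{1/4},t^{1/8},\ldots$, and their product approaches $t$.

\begin{lemma}\label{detector}
There are absolute constants $k_0$ and $C_1$ with the following property. For every integer $k\ge k_0$ and every power of two $r$, there is an $(N,k,r)$-detector of load at most
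\[
\sqrt k\,(\ln(kr))^{C_1\ln\ln k},
\]
where $N$ is a power of two and $r\le N\le r^2$.
\end{lemma}
(Proof) Let $s\ge17$ be the least integer with $4^s\ge ks^8$, and put $t\defeq2^s$. For large $k$, we have $s=\Theta(\ln k)$ and $r_0\le t\le2\sqrt k\,s^4$. If $r\le t$, test $N=r$ objects individually. The load is then $r\le t$, which proves the claim. Assume from now on that $r>t$.

Put $s_\ell\defeq\lceil s/2^\ell\rceil$, and let $L$ be the first index with $s_L\le16$. Then $2^L<s/8$. For $\ell\in[1,L]$, define
\[
K_\ell\defeq2^{s_{\ell-1}-s_\ell}=2^{\lfloor s_{\ell-1}/2\rfloor},\qquad
\Pi_\ell\defeq K_1\cdots K_\ell=t\,2^{-s_\ell},
\]
and put $\Pi_0\defeq1$. Note that $256\le K_\ell\le\min\{2^{s_\ell},\sqrt t\}$.

Start from the basic $(r,t,r)$-detector, and apply Lemma \ref{amplify} with $K=K_1,\ldots,K_L$ in turn. After $\ell$ steps, we have an $(N_\ell,\kappa_\ell,r)$-detector with
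\[
N_\ell=r\,\Pi_\ell/2^\ell,\qquad\kappa_\ell=t\,\Pi_\ell/256^\ell .
\]
To check the hypotheses of step $\ell$, note that its parameter $Q$ is $Q_\ell=\Pi_\ell/2^{\ell-1}$. Therefore, for large $k$,
\[
Q_\ell K_\ell\le t<r,\qquad
\frac{\kappa_{\ell-1}}{Q_\ell}\ge\frac{t}{K_\ell\,256^L}\ge\frac{\sqrt t}{s^8}\ge128 .
\]

At the end, $N_L$ is a power of two with $r\le N_L\le rt\le r^2$, and
\[
\kappa_L\ge t^2\,2^{-16}(8/s)^8\ge t^2/s^8\ge k .
\]
The loads satisfy $\lambda_0=t$ and $\lambda_\ell\le2\Lambda\lambda_{\ell-1}+4\Lambda t$. Hence $\lambda_L\le(6\Lambda)^Lt$. The claim follows from $\Lambda=O(\ln r)$, $L=O(\ln\ln k)$ and $t=O(\sqrt k\ln^4k)$. \hfill\qed

\subsection{Analysis for the zero-error setting}

A detector is only required to separate comparable vectors. The following standard unique-neighbor property, familiar from expander codes \cite{Sipser}, reduces any small difference between two vectors to a difference in a single coordinate.

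\begin{lemma}\label{groups}
Suppose that $N$ divides $n$. There are four partitions of $[1,n]$ into \emph{groups} of size $N$ such that every nonempty set $E$ with $|E|\le n/(100N^2)$ meets some group in exactly one object.
\end{lemma}
(Proof) Choose the four partitions independently and uniformly. Fix $E$ with $|E|=w\le n/(100N^2)$. In one partition, place the elements of $E$ one at a time into random free positions. After $j<w$ elements have been placed, the next one enters an occupied group with probability at most $j(N-1)/(n-j)\le wN/n$. If no group meets $E$ in exactly one object, this happens at least $w/2$ times. The probability of that event is at most $2^w(wN/n)^{w/2}$. Hence the probability that some $E$ fails in all four partitions is at most
\[
\sum_{1\le w\le n/(100N^2)}\Big(\frac{en}w\Big)^w\Big(\frac{4wN}n\Big)^{2w}
\le\sum_{w\ge1}\Big(\frac{16e}{100}\Big)^w<1 .
\]
\hfill\qed

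\begin{theorem}[Achievability: zero-error setting]\label{th-directzero}
There is an absolute constant $C_2$ such that, for all integers $k\ge k_0$, $r\ge1$ and $n\ge201kr^4$, there is a $k$-identifying monotone system with pool size $r$ and
\[
m\le\frac{n\sqrt k}{r}\,(\ln(kr))^{C_2\ln\ln k}.
\]
\end{theorem}
(Proof) Let $r'$ be the power of two in $(r/2,r]$. Take an $(N,k,r')$-detector of load $\lambda$ from Lemma \ref{detector}. Test $n\bmod N$ objects individually. At least $200kN^2$ objects remain. Apply Lemma \ref{groups} to them, and place a copy of the detector on every group. The number of tests is at most $N+4\lambda n/r'\le(1+8\lambda)n/r$.

Let $x\ne x'$ have weight at most $k$, and suppose that they agree on the individually tested objects. They differ in at most $2k$ coordinates, so their restrictions to some group differ in exactly one coordinate. The smaller restriction has weight less than $k$. The detector of that group separates them. \hfill\qed

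\subsection{Analysis on error probability for the Bernoulli setting}

\begin{theorem}[Achievability: Bernoulli setting]\label{th-direct}
There is an absolute constant $C_3$ with the following property. For every $p\in(0,1)$ and $\epsilon\in(0,1)$, there is a sequence of monotone systems and estimators such that $P_e\to0$ and, for all sufficiently large $n$,
\begin{equation}\label{final}
m\le(h(p)+\epsilon)n,\qquad r\le\sqrt{\ln n}\,\exp\big(C_3(\ln\ln\ln n)^2\big).
\end{equation}
\end{theorem}
(Proof) Call $x$ \emph{typical} if $|\wt(x)/n-p|\le n^{-1/3}$. The vector $X$ is typical with probability tending to one, and there are at most $2^{n(h(p)+o(1))}$ typical vectors \cite{Cover}. As in \cite{Wadayama}, we use a typical set estimator: it outputs the typical vector consistent with the test results if there is exactly one. The system has three layers, which exclude competitors of $X$ at small, intermediate and large Hamming distance. Throughout, $n$ is sufficiently large in terms of $p$ and $\epsilon$.

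\emph{Parameters.} Put $\eta\defeq\epsilon/30$ and $k\defeq\lceil2\eta^{-2}\ln n\rceil$. Let $\rho$ be the least power of two with
\[
\rho\ge\eta^{-1}\sqrt k\,(2\ln k)^{C_1\ln\ln k}.
\]
Then $\rho\le k$. Lemma \ref{detector} gives an $(N,k,\rho)$-detector $\Psi$ with $\rho\le N\le\rho^2$ and load at most $\eta\rho$. Thus $\Psi$ has at most $\eta N$ tests. Let $b$ be the least power of two with $b\ge\eta^{-2}\ln(2N)$. Since $b=O(\ln k)$, it divides $N$. Every pool below has at most $\rho b$ objects, and $\rho b$ satisfies the second bound in (\ref{final}).

\emph{Layer 1: small distances.} Test $n\bmod N$ objects individually, and apply Lemma \ref{groups} to the others. Divide each group into \emph{cells} of $b$ objects. A cell is \emph{heavy} if its weight exceeds $(p+\eta)b$, and \emph{light} if its weight is below $(p-\eta)b$.

Let $u\in\{0,1\}^N$ be the input restricted to a group. Let $u^+$ equal $u$ on the heavy cells and zero elsewhere. Let $u^-$ equal the complement of $u$ on the light cells and zero elsewhere. The map $u\mapsto u^+$ is non-decreasing, and $u\mapsto u^-$ is non-increasing. Each coordinate of either map depends on one cell. On every group we use the following monotone tests:
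\begin{itemize}
\item for each cell and each integer $j$ with $(p-\eta)b\le j\le(p+\eta)b+1$, the test of whether the weight of the cell is at least $j$;
\item the coordinates of $\Psi(u^+)$;
\item the complements of the coordinates of $\Psi(u^-)$.
\end{itemize}
A group receives at most $(2\eta b+2)N/b+2\eta N\le5\eta N$ tests. The layer therefore has at most $20\eta n+N$ tests.

Call $x$ \emph{good} if, in every group, fewer than $k/b$ cells are heavy or light. The cells of one group are disjoint. By Hoeffding's inequality, a given group violates this condition for $X$ with probability at most
\[
\big(2Ne^{-2\eta^2b}\big)^{\lceil k/b\rceil}\le e^{-\eta^2k}\le n^{-2}.
\]
There are at most $4n$ groups, so $X$ is good with probability tending to one.

We claim that this layer separates a good $x$ from every $x'\ne x$ at distance at most $n/(200N^2)$. We may assume that they agree on the individually tested objects. By Lemma \ref{groups}, their restrictions $u,u'$ to some group differ in exactly one coordinate $i$. There are three cases.
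\begin{itemize}
\item If the cell of $i$ is neither heavy nor light in $u$, one of its threshold tests changes.
\item If the cell is heavy in $u$, then $u^+$ and $(u')^+$ are comparable and differ at $i$. Since $x$ is good, $\wt(u^+)<k$. Hence $\Psi$ separates these two vectors.
\item If the cell is light in $u$, the same argument applies to $u^-$ and $(u')^-$.
\end{itemize}
This proves the claim.

\emph{Layer 2: intermediate distances.} For each $s\in\{1,2,4,\ldots,\rho\}$, generate $\lceil\eta ns^{-1/4}\rceil$ independent random tests. Each draws objects $i_1,\ldots,i_s$ uniformly with replacement and outputs
\[
\mathbb I\big[x_{i_1}+\cdots+x_{i_s}\ge\lfloor p(s-1)\rfloor+1\big].
\]
Since $(1-2^{-1/4})^{-1}<6.3$, this layer has at most $6.5\eta n$ tests.

By Stirling's formula, there are constants $c>0$ and $s^*$, depending only on $p$, such that
\begin{equation}\label{local}
\Pr\big(\mathrm{Bin}(s-1,p')=\lfloor p(s-1)\rfloor\big)\ge c/\sqrt s
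\qquad\mbox{if } s\ge s^*\mbox{ and }|p'-p|\le1/s .
\end{equation}
Fix $\delta\in(0,p/2)$, depending only on $p$ and $\eta$, such that
\begin{equation}\label{delta}
d^{-1/4}/4\ge s^*,\qquad(c\eta/4)\,d^{-1/16}\ge2\ln(e/d)\qquad\mbox{for all }0<d\le\delta .
\end{equation}

Let $x$ be typical. Let $x'$ differ from $x$ on a set $E$ of size $w=dn$, where $1/(200N^2)\le d\le\delta$. Take the largest power of two $s\le\min\{\rho,1/(2d)\}$. Since $d\ge1/(200\rho^4)$, we have
\[
s\ge\min\{\rho,1/(4d)\}\ge d^{-1/4}/4\ge s^* .
\]
In a test with $s$ draws, exactly one draw falls in $E$ with probability $sd(1-d)^{s-1}\ge sd/2$. Given this event, the sum of the other draws is $\mathrm{Bin}(s-1,p')$, where $p'$ is the fraction of ones of $x$ outside $E$. We have $|p'-p|\le d+n^{-1/3}\le1/s$. If this sum equals $\lfloor p(s-1)\rfloor$, the test separates $x$ and $x'$. By (\ref{local}), each such test thus separates them with probability at least $cd\sqrt s/2$.

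By (\ref{delta}), the probability that none of these tests separates $x$ and $x'$ is at most
\[
\exp\big(-(c\eta/2)\,ws^{1/4}\big)\le\exp\big(-(c\eta/4)\,wd^{-1/16}\big)\le(d/e)^{2w}.
\]
There are at most $(e/d)^w$ vectors at distance $w$ from $x$. The probability that some $x'$ in the present range is not separated from $x$ is therefore at most $\sum_{w\ge n/(200N^2)}e^{-w}$. This tends to zero, because $N\le k^2=O(\ln^2n)$.

\emph{Layer 3: large distances.} Here we use the tribes function of Ben-Or and Linial \cite{BenOr}, which is known to be noise sensitive \cite{Mossel}. For an integer $z$ to be chosen, put $J\defeq\lceil p^{-z}\ln2\rceil$. A random test is the OR of $J$ terms, each of which is the AND of $z$ objects. All objects are drawn uniformly with replacement.

Let $x$ and $x'$ be typical, at distance at least $\delta n$. Put $\alpha\defeq\wt(x)/n$, $\alpha'\defeq\wt(x')/n$ and $\beta\defeq\wt(x\wedge x')/n$. Then $\beta\le(\alpha+\alpha'-\delta)/2\le p-\delta/3$. A random test takes the same value at $x$ and $x'$ with probability
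\[
1-(1-\alpha^z)^J-(1-\alpha'^z)^J+2(1-\alpha^z-\alpha'^z+\beta^z)^J .
\]
For fixed $z$, this is at most $\pi_z+o(1)$, uniformly in $x$ and $x'$, where
\[
\pi_z\defeq1-2(1-p^z)^J+2\big(1-2p^z+(p-\delta/3)^z\big)^J .
\]
As $z\to\infty$, we have $Jp^z\to\ln2$ and $J(p-\delta/3)^z\to0$, so $\pi_z\to1/2$. Fix $z$ with $\pi_z<2^{-(1-\eta)}$. The pool size $zJ$ is then independent of $n$.

The layer consists of $\lceil(h(p)+\eta)n/(1-\eta)\rceil\le(h(p)+3\eta)n$ independent tests of this kind. For a typical $x$, the probability that some typical $x'$ at distance at least $\delta n$ is not separated from $x$ is at most
\[
2^{n(h(p)+o(1))}\,2^{-n(h(p)+\eta)}=o(1).
\]

\emph{Combining the layers.} The total number of tests is at most
\[
20\eta n+N+6.5\eta n+(h(p)+3\eta)n\le(h(p)+\epsilon)n .
\]
Uniformly over all $x$ that are typical and good, the random system separates $x$ from every other typical vector with probability $1-o(1)$. Hence the average of $P_e$ over the choices in Layers 2 and 3 tends to zero. For each $n$, some fixed choice does at least as well as the average. \hfill\qed

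\subsection{Critical exponents}

Let $R(p,a)$ be the infimum of the rates $R$ for which $P_e\to0$ is attainable by monotone systems with at most $Rn$ tests and pool size $(\ln n)^a$.

\begin{corollary}\label{critical}
For every $p\in(0,1)$,
\[
R(p,a)=\begin{cases}1,&0\le a<1/2,\\ h(p),&a>1/2.\end{cases}
\]
If only threshold systems are allowed, the infimum equals $1$ for all $0\le a<1$.
\end{corollary}
(Proof) Individual testing has rate $1$, and the source coding theorem \cite{Cover} excludes rates below $h(p)$. The rest follows from (\ref{range}) and Theorem \ref{th-direct}. \hfill\qed

\begin{corollary}\label{sqrtlaw}
Fix $A\ge1$, and let $k\to\infty$ with $\sqrt k\le r\le\exp((\ln k)^A)$ and $n\ge201kr^4$. The least number of tests in a $k$-identifying monotone system with pool size $r$ is $nk^{1/2+o(1)}/r$. For threshold systems, it is $\Theta(n\min\{1,k/r\})$.
\end{corollary}
(Proof) The lower bounds are Theorem \ref{th-convzero}. In the stated range, the last factor in Theorem \ref{th-directzero} is $\exp(O((\ln\ln k)^2))=k^{o(1)}$. For threshold systems, use either individual testing or the proof of Theorem \ref{th-directzero} with the basic $(r,k,r)$-detector. The latter takes at most $r+4kn/r$ tests. \hfill\qed

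\section{Generalization to Multi-Level Tests}
\label{general}

One motivation for the sparse observation system of \cite{Wadayama} is a test with graded outcomes, ranging from negative to strongly positive. Such a test can be modeled by a non-decreasing function $f$ with values in $\{0,\ldots,v-1\}$, where $v\ge2$.

\begin{corollary}\label{multi}
For monotone tests with $v$ levels, the bounds for monotone systems in Theorems \ref{th-conv} and \ref{th-convzero} hold with $m$ replaced by $(v-1)m$.
\end{corollary}
(Proof) The value of $f$ carries the same information as the $v-1$ monotone binary tests $\mathbb I[f\ge j]$, $j\in[1,v-1]$, on the same pool. \hfill\qed

In particular, consider the regular pooling graphs of \cite{Wadayama}, with fixed left degree $l$ and right degree $r$, so that $m/n=l/r$. If $(v-1)l<r$, then $P_e$ tends to one exponentially fast in $n$, for every $p\in(0,1)$ and every monotone test function with $v$ levels. This remains true with parallel edges, since identifying arguments preserves monotonicity.

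Binary tests are a special case of $v$-level tests. Hence the square-root law of Corollary \ref{sqrtlaw} holds for every fixed $v$. Likewise, $1/2$ is the critical exponent of the pool size for every rate $R$ with $h(p)<R<1/(v-1)$.

\section{Conclusion}

At constant prevalence, exact recovery from noiseless monotone binary tests requires essentially one test per object while the pools have size $o(\sqrt{\log n})$. With pools of size $(\log n)^{1/2+o(1)}$, every rate above the entropy is attainable. This gives, up to a lower-order factor, the sparsest pooling graphs on which the goal of \cite{Wadayama} can be met with such tests. Asymmetric test functions are essential, since symmetric ones need pools of size $\Omega(\log n)$.

The two bounds on the pool size differ by a factor $\exp(O((\ln\ln\ln n)^2))$. It comes mainly from the factor $\Lambda$ lost at each use of Lemma \ref{amplify}, and we do not know whether pools of size $O(\sqrt{\log n})$ suffice. Explicit constructions and efficient estimators are also left open.

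\end{document}
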